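# Binary Classification with Karmic Metrics: Optimal Rates without Threshold-Quasi-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many measures of classification performance are nonlinear functions of the confusion matrix, so their optimal decision threshold must be learned. Yan et al. (2018) bound the excess utility of a plug-in classifier by $\max\{a_n^{-(1+\alpha)/2},b_n^{-1}\}$. Here $a_n^{-1/2}$ is the accuracy of the conditional probability estimate, $\alpha$ is the margin exponent, and $b_n^{-1}$ is an assumed rate for the threshold step, which they supply for concave and linear-fractional metrics. We give an explicit rate for every smooth Karmic metric, without quasi-concavity, uniqueness of the optimum, or a density for the conditional probability. The threshold step costs
$$\min\{a_n^{-(1+\gamma)/2},\;n^{-(1+\gamma)/(2+\gamma)}\},$$
where $\gamma\ge0$ measures how sharply the utility peaks and $\gamma=0$ is always allowed. Minimax lower bounds show that both branches of the minimum are sharp. For the Matthews correlation coefficient, optimality itself implies a margin condition. Its minimax rate over $\beta$-Hölder conditional probabilities, with no margin assumption, is $n^{-2\beta/(2\beta+d)}+n^{-1/2}$, and no margin assumption removes the second term.

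## 1. Introduction

When classes are imbalanced, classifiers are often judged by the F-measure, the G-mean or the Matthews correlation coefficient (MCC). None of these is an average of losses over examples. A standard way to optimize them is to estimate $\eta(x)=\mathbb P(Y=1\mid X=x)$ and then tune a threshold. This paper asks how much the tuning costs.

Yan et al. (2018) studied this question for *Karmic* metrics, which improve when errors of both kinds are exchanged for correct predictions. Their Theorem 5.1 takes the cost of tuning as a hypothesis. They verify it, with cost $\log\tilde n/\tilde n$ for $\tilde n=\min\{n,a_n\}$, when $\eta(X)$ has a bounded density with full support and the metric is concave or linear-fractional. The utility is then unimodal in the threshold, a property they call threshold-quasi-concavity. MCC and the Fowlkes–Mallows index (FM) belong to neither family. Their utility can have several peaks, or one very flat peak.

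We make three contributions.

1. **An upper bound for all smooth Karmic metrics** (Theorem 5.1). We tune one threshold on observed labels and another on imputed labels, and choose between them with a test. The procedure is not given $a_n$, $\alpha$ or $\gamma$.
2. **A margin condition implied by optimality** (Proposition 3.1). If the level curve of the metric has negative second derivative at the optimum, as for MCC and FM, the margin condition holds with $\alpha=1$.
3. **Matching lower bounds for each fixed metric** (Theorem 6.1). Under a geometric condition on the metric, the cost of tuning in our bound is unavoidable. For MCC and FM the minimax rate has three regimes, and in the middle one extra smoothness does not help.

Table 1 shows one consequence. MCC can be optimized faster than $F_1$ when there is no margin assumption, but more slowly when the noise is low and $\eta$ is smooth.

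**Table 1.** Minimax rates for $\beta$-Hölder $\eta$ on $\mathbb R^d$ with margin exponent $\alpha$ (Corollary 6.1). Here $t=\mathrm{TP}$, $q=\mathrm{TP}+\mathrm{FP}$ and $\pi=\mathbb P(Y=1)$. The first three rows assume $\alpha\beta\le d$. The first two rates are those of Audibert and Tsybakov (2007) and Chzhen (2019).

| Metric | Formula | Minimax rate |
|---|---|---|
| Accuracy | $1-q-\pi+2t$ | $n^{-(1+\alpha)\beta/(2\beta+d)}$ |
| $F_1$ | $2t/(q+\pi)$ | as for accuracy |
| G-mean | $\sqrt{\mathrm{TPR}\cdot\mathrm{TNR}}$ | as for accuracy |
| MCC | $(t-q\pi)/\sqrt{q(1-q)\pi(1-\pi)}$ | $n^{-(1+\max\{\alpha,1\})\beta/(2\beta+d)}+n^{-1/2}$ |
| FM | $t/\sqrt{q\pi}$ | as for MCC |

Section 2 fixes notation and reviews earlier work. Section 3 studies the utility near the Bayes classifier, Section 4 gives the algorithm, and Section 5 states its guarantee. Section 6 gives explicit rates and lower bounds. Proofs are in the appendices.

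## 2. Problem Setup and Preliminaries

Let $Y\in\{0,1\}$, and write $Ph$ for the expectation of $h$ over one new observation. Each observation carries an independent uniform variable $V\in[0,1]$, used only to break ties. A classifier is a measurable function $f(X,V)\in[0,1]$, the probability of predicting $1$. Its confusion matrix is determined by
$$z(f)=(t(f),q(f),\pi)=(P[Yf],\,Pf,\,PY),$$
which lies in the tetrahedron
$$\mathcal Z=\{(t,q,\pi):\max(0,q+\pi-1)\le t\le\min(q,\pi)\}.$$
We write a metric $\mathcal G(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})$ as
$$g(t,q,\pi)=\mathcal G(t,\;q-t,\;\pi-t,\;1-q-\pi+t).$$
The attainable points $z(f)$ form a compact convex set, so a continuous metric has a Bayes classifier. Fix one, $f^*$, and put $z^*=z(f^*)=(t^*,q^*,\pi)$. The excess utility is $\mathcal E(f)=g(z^*)-g(z(f))$.

**Assumption 1 (Smooth Karmic metric).** On $\mathcal Z$, the gradient $\nabla g$ is bounded in norm by $M$ and is $M$-Lipschitz, and $\partial_tg\ge0$. Moreover, $\partial_tg(z^*)\ge c_B>0$ and $\pi\in[\pi_0,1-\pi_0]$ with $\pi_0>0$.

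Since $\partial_tg=\nabla\mathcal G^T(1,-1,-1,1)^T$, this requires the Karmic lower bound of Yan et al. only at the optimum. Their analysis also uses a bounded Hessian, in their Lemma 5.1.

**Remark 2.1 (Singular metrics).** Several standard metrics are singular on the boundary of $\mathcal Z$. Let $g_0$ be a metric in Table 1, or the arithmetic, H- or Q-mean. On $\{0<\pi<1\}$ it is continuous and nondecreasing in $t$. Where also $0<g_0<1$, it is smooth with $\partial_tg_0>0$.

Suppose the Bayes utility lies in $[m_0,1-m_0]$ for some $m_0\in(0,1/5]$. Take a smooth nondecreasing $\chi$ that is the identity on $[m_0/2,1-m_0/2]$ and locally constant outside $[m_0/4,1-m_0/4]$. Take a smooth $\zeta\ge0$ that equals $1$ on $[\pi_0,1-\pi_0]$ and vanishes near $0$ and $1$. Then $g=\zeta(\pi)\chi(g_0)$ is $C^2$ and satisfies Assumption 1. It has the same Bayes classifiers as $g_0$, and the same excess utility up to constant factors. Quasi-concavity at fixed $\pi$ is preserved. All statements about these metrics use this convention, including the bounds on the Bayes utility.

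### 2.1 Related Work

**Form of the Bayes classifier.** Thresholding $\eta$ is optimal for linear-fractional metrics (Koyejo et al., 2014) and for Karmic metrics (Yan et al., 2018). Singh and Khim (2022) remove continuity assumptions on $\eta(X)$ by randomizing at the threshold, and we adopt their randomization.

**Fast rates for particular families.** Audibert and Tsybakov (2007) obtain $a_n^{-(1+\alpha)/2}$ for accuracy. Chzhen (2019) proves the same rate for the F-score and notes that the slower rate of Yan et al. may be a price of their generality. Della Vecchia (2026) gives margin-dependent bounds for linear-fractional metrics. Both authors compute the threshold from $\hat\eta$ on unlabeled data.

**Guarantees for broader classes.** For concave and ratio-of-linear metrics, Narasimhan et al. (2024) obtain bounds of order $\|\hat\eta-\eta\|_1+n^{-1/2}$, up to logarithms. Kotłowski et al. (2026) treat these families online. They also prove an $n^{-1/2}$ lower bound for one linear-fractional metric, without a margin condition. Our $n^{-1/2}$ lower bound holds even when $\eta$ is bounded away from the threshold. The closest result that needs no concavity or ratio structure is Corollary 8 of Singh and Khim (2022), which gives $\|\hat\eta-\eta\|_\infty^\alpha+\sqrt{\log n/n}$.

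**Techniques.** Both of our tuning rules are familiar, and both appear as baselines in Kotłowski et al. (2026). Evaluating one estimate with an independent copy is the double-estimator idea of van Hasselt (2010). Keeping a candidate unless a test rejects it follows Lepski (1990). Comparison at equal positive rates appears in Clémençon and Vayatis (2007). Our localization follows Tsybakov (2004) and Massart and Nédélec (2006), and for $\gamma=1$ it yields the cube-root behavior of Kim and Pollard (1990). The hypercube in Appendix C.2 adapts that of Audibert and Tsybakov.

## 3. The Utility Near the Bayes Optimal Classifier

Where $\partial_tg>0$, let $T=-\partial_qg/\partial_tg$. Put
$$\delta^*=T(z^*),\qquad \ell(f)=P[(\eta-\delta^*)(f^*-f)].$$
The first claim below is the characterization of Yan et al.

**Lemma 3.1.** Under Assumption 1, almost surely $f^*=1$ on $\{\eta>\delta^*\}$ and $f^*=0$ on $\{\eta<\delta^*\}$. Hence $\ell(f)=P[|\eta-\delta^*|\,|f-f^*|]$. Also,
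$$|\mathcal E(f)-\partial_tg(z^*)\,\ell(f)|\le\tfrac M2|z(f)-z^*|^2.\tag{1}$$

Two exponents describe the difficulty of a problem. We take $C_0,C_1\ge1$ and $0^0=1$, so each of the next two assumptions is void when its exponent is zero.

**Assumption 2 (Margin exponent $\alpha\ge0$).** For all $s>0$, $\;\mathbb P(|\eta(X)-\delta^*|\le s)\le C_0s^\alpha$.

**Assumption 3 (Growth exponent $\gamma\ge0$).** For all classifiers $f$, $\;|q(f)-q^*|\le C_1\mathcal E(f)^{\gamma/(1+\gamma)}$.

Assumption 2 agrees with the margin condition of Yan et al. in their atomless setting. Assumption 3 is a condition on a function of one variable. Let $L(q)=\max\{t(f):q(f)=q\}$. This maximum is attained by thresholding $\eta$, and $L'$ is the decreasing rearrangement of $\eta(X)$. The best utility at positive rate $q$ is $W(q)=g(L(q),q,\pi)$. For $\gamma>0$, Assumption 3 says that
$$W(q^*)-W(q)\ge(|q-q^*|/C_1)^{1+1/\gamma}.$$
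A quadratic peak has $\gamma=1$. Other local maxima are allowed, and when $\gamma=0$ so are other global maxima.

### 3.1 Curvature of the Level Curves

For $g\in C^2$, define the *bend*
$$\kappa(z)=e^T\nabla^2g(z)e,\qquad e=(T(z),1,0).$$
At fixed $\pi$, the level curve $t=\psi(q)$ through $z$ has $\psi'=T$ and $\psi''=-\kappa/\partial_tg$. Quasi-concave metrics have convex level curves. The curves of MCC and FM at a level $m>0$ are
$$\psi(q)=\pi q+m\sqrt{\pi(1-\pi)q(1-q)}\qquad\text{and}\qquad\psi(q)=m\sqrt{\pi q},$$
so these two metrics have positive bend.

**Proposition 3.1.** Suppose Assumptions 1–3 hold.

(a) If $g(\cdot,\cdot,\pi)$ is quasi-concave, then Assumption 3 also holds with exponent $\alpha$.

(b) If $\alpha>1$ and $\gamma>0$, then Assumption 3 also holds with exponent $\alpha$.

(c) If $g\in C^2(\mathcal Z)$ and $\kappa(z^*)\ge\kappa_0>0$, then Assumption 2 also holds with exponent $1$.

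The new constants depend only on the old constants and exponents, and in (c) on $g$ and $\kappa_0$.

Part (a) covers concave and linear-fractional metrics. Part (c) is a quantitative relative of the fact that optimal quantizers put no mass on cell boundaries (Graf and Luschgy, 2000).

## 4. Algorithmic Consequence: Two Thresholds and a Test

Consider two thresholds whose predictions differ on a set of mass $D$. Observed labels estimate their difference in utility with error about $\sqrt{D/n}$. Labels imputed from an estimate of $\eta$ give error about $D/\sqrt{a_n}$. Observed labels are therefore better for distant thresholds, and imputed labels for nearby ones. The algorithm uses both.

Split $4n$ independent observations into samples $S_1,\dots,S_4$ of size $n$, with empirical measures $P_1,\dots,P_4$.

**Algorithm 1.** The inputs are $g$, the constant $M$, a $[0,1]$-valued estimator of $\eta$, and a confidence parameter $u\ge1$.

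1. Fit $\hat\eta_1$ on $S_1$ and $\hat\eta_2$ on $S_2$.
2. Let $\mathcal F$ be the family of classifiers $\mathbf 1\{\hat\eta_1>\delta\}+\mathbf 1\{\hat\eta_1=\delta,\,V\le p\}$, for $\delta,p\in[0,1]$.
3. Compute
$$\hat f_{\rm lab}\in\arg\max_{f\in\mathcal F}g(P_3[Yf],P_3f,P_3Y),\qquad \hat f_{\rm imp}\in\arg\max_{f\in\mathcal F}g(P_3[\hat\eta_2f],P_3f,P_3\hat\eta_2).$$
4. Put $z_4(f)=(P_4[Yf],P_4f,P_4Y)$, $\;\hat D=P_4|\hat f_{\rm lab}-\hat f_{\rm imp}|$, and
$$\Lambda=9M\left(\sqrt{\hat Du/n}+u/n\right).$$
5. Output $\hat f=\hat f_{\rm lab}$ if $g(z_4(\hat f_{\rm lab}))-g(z_4(\hat f_{\rm imp}))>\Lambda$. Otherwise output $\hat f=\hat f_{\rm imp}$.

The family $\mathcal F$ is totally ordered, so Step 3 takes one sort and $O(n)$ evaluations of $g$.

To reach rates faster than $1/n$, we add one fixed-point step and call the result the *refined classifier*:
$$\tilde f=\mathbf 1\{\hat\eta_1>\hat\delta\},\qquad\hat\delta=T(z_4(\hat f)).$$
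If $T$ is undefined at that point, set $\hat\delta=0$.

## 5. Statistical Consequence: Rates of Convergence

We use the same condition on the estimator as Yan et al.

**Assumption 4.** There are $c_1,c_2>0$ and $a_n\in[1,n]$ such that, for almost every $x$ and all $s>0$, the estimator trained on $n$ observations satisfies
$$\Pr(|\hat\eta(x)-\eta(x)|\ge s)\le c_1e^{-c_2a_ns^2}.$$

In this section and Appendix B, $C$ depends only on the constants and exponents in the assumptions, and $c_0$ is an absolute constant. Both may change from line to line.

**Theorem 5.1.** Suppose Assumptions 1–4 hold and $1\le u\le a_n$. With probability at least $1-c_0e^{-u}$,
$$\mathcal E(\hat f)\le C\left[\Big(\frac u{a_n}\Big)^{\frac{1+\alpha}2}+\min\left\{\Big(\frac u{a_n}\Big)^{\frac{1+\gamma}2},\Big(\frac un\Big)^{\frac{1+\gamma}{2+\gamma}}\right\}+\frac un\right].$$
If $\min\{\alpha,\gamma\}\le1$, the term $u/n$ can be omitted. If $\min\{\alpha,\gamma\}>1$, then with the same probability
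$$\mathcal E(\tilde f)\le C(u/a_n)^{(1+\alpha)/2}.$$

### 5.1 Key Lemmas

The following lemmas hold under the hypotheses of the theorem. Write
$$\varepsilon=\sqrt{u/a_n},\qquad\sigma=\sqrt{u/n},\qquad\theta=\frac\gamma{1+\gamma},\qquad r_{\rm lab}=\sigma^{2/(2-\theta)}=\Big(\frac un\Big)^{\frac{1+\gamma}{2+\gamma}}.$$
Then $\sigma\le\varepsilon\le1$ and $\sigma^2\le r_{\rm lab}$.

Let $f_\circ\in\mathcal F$ satisfy $q(f_\circ)=q^*$. Tie-breaking ensures that it exists. Matching the positive rate avoids the quadratic term in (1), which can dominate when $\alpha<1$.

**Lemma 5.1.** With probability at least $1-e^{-u}$, $\;|z(f_\circ)-z^*|=\ell(f_\circ)\le C\varepsilon^{1+\alpha}$.

The next lemma bounds each candidate. For imputed labels, the main point is that the leading sampling errors in $t$ and $q$ cancel in the direction of $\nabla g(z^*)$.

**Lemma 5.2.** With probability at least $1-c_0e^{-u}$,
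$$\mathcal E(\hat f_{\rm lab})\le C(\varepsilon^{1+\alpha}+r_{\rm lab}),\qquad \mathcal E(\hat f_{\rm imp})\le C(\varepsilon^{1+\alpha}+\varepsilon^{1+\gamma}+\sigma^2).$$

The test retains the better of the two bounds.

**Lemma 5.3.** With probability at least $1-c_0e^{-u}$,
$$\mathcal E(\hat f)\le\min\{\mathcal E(\hat f_{\rm imp}),\;2\mathcal E(\hat f_{\rm lab})+Cr_{\rm lab}\}.$$

### 5.2 Risk Bounds without a Growth Assumption

Theorem 5.1 and Proposition 3.1 together give the following.

**Corollary 5.1.** Suppose Assumptions 1, 2 and 4 hold and $1\le u\le a_n$. Each statement holds with probability at least $1-c_0e^{-u}$.

(a) For every metric, $\mathcal E(\hat f)\le C[(u/a_n)^{(1+\alpha)/2}+\sqrt{u/n}]$.

(b) If $g(\cdot,\cdot,\pi)$ is quasi-concave, the excess utility is at most $C(u/a_n)^{(1+\alpha)/2}$. This is attained by $\hat f$ when $\alpha\le1$ and by $\tilde f$ when $\alpha>1$.

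(c) Under the condition of Proposition 3.1(c), $\mathcal E(\hat f)\le C[u/a_n+\sqrt{u/n}]$ even when $\alpha=0$. Here $C$ also depends on $g$ and $\kappa_0$.

The bounded density assumed by Yan et al. allows $\alpha=1$. Part (b) with $u=\log a_n$ therefore recovers their rate for concave and linear-fractional metrics, and improves its exponent when $\alpha>1$.

Part (a) raises the power of the estimation error in Singh and Khim's bound from $\alpha$ to $1+\alpha$. For $\hat f_{\rm lab}$, it also holds for metrics that are only Lipschitz (Remark B.1).

## 6. Explicit Rates and Matching Lower Bounds

### 6.1 Parametric Estimators

If Assumption 4 holds with $a_n=n$, Theorem 5.1 gives the rate $n^{-(1+\min\{\alpha,\gamma\})/2}$ at any fixed confidence. For MCC and FM with a quadratic peak, the rate is therefore $1/n$, with no separate margin assumption.

### 6.2 Hölder Conditional Probabilities

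Let $\mathcal P(\beta,\alpha,\gamma)$ be the class of distributions on $\mathbb R^d\times\{0,1\}$ that satisfy Assumptions 1–3 and the following two conditions, all with fixed constants.

- The function $\eta$ lies in a $\beta$-Hölder ball on $\mathbb R^d$.
- The marginal satisfies the *strong density condition*. Its support lies in a fixed compact set, and its density is bounded above and away from zero on the support. Every ball centered in the support, of radius below a fixed constant, has a fixed fraction of its volume in the support.

Under these two conditions, a local polynomial estimator satisfies Assumption 4 uniformly, with $a_n=n^{2\beta/(2\beta+d)}$ (Audibert and Tsybakov, 2007, Theorem 3.2).

Let $R_n(\beta,\alpha,\gamma)$ be the infimum of those $r$ for which some rule using $4n$ observations has $\Pr(\mathcal E>r)\le1/10$ throughout the class. Lower bounds are asserted for large $n$ and for suitable fixed class constants. They then hold for all less restrictive constants.

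A lower bound needs a confusion matrix that can be optimal in a nondegenerate way.

**Definition 6.1.** An interior point $z^0=(t^0,q^0,\pi^0)$ of $\mathcal Z$ is *regular* if $\partial_tg(z^0)>0$,
$$\frac{\pi^0-t^0}{1-q^0}<T(z^0)<\frac{t^0}{q^0},$$
and $g<g(z^0)$ at all other points of the segments joining $z^0$ to $(0,0,\pi^0)$ and to $(\pi^0,1,\pi^0)$.

In words, mixing with either constant classifier lowers the utility, and does so to first order. The point $(2/5,1/2,1/2)$ is regular for every metric in Table 1. There the two outer ratios are $1/5$ and $4/5$, and $T$ equals $1/2$ or $2/5$. The segment condition follows from quasi-concavity for the first three metrics, and from the level curves in Section 3.1 for the last two.

**Theorem 6.1.** Let $g\in C^2(\mathcal Z)$ with $\partial_tg\ge0$. Let $\beta>0$ and $0\le\gamma\le\alpha$, and put
$$A_n=n^{-\frac{(1+\alpha)\beta}{2\beta+d}},\qquad B_n=n^{-\frac{1+\gamma}{2+\min\{\gamma,\,d/\beta\}}}.$$

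(i) $R_n(\beta,\alpha,\gamma)\le C(A_n+B_n)$.

(ii) Suppose $\alpha\beta\le d$ and $g$ has a regular point. If $\alpha\ge1$, or if the level curve is convex near that point, then $R_n(\beta,\alpha,\gamma)\ge cA_n$.

(iii) Suppose $g$ has a regular point with positive bend. If $\gamma=0$ or $\alpha\le1$, then $R_n(\beta,\alpha,\gamma)\ge cB_n$.

The restriction in (iii) is needed. When $\alpha>1$ and $\gamma>0$, Proposition 3.1(b) removes $B_n$ from the upper bound.

**Corollary 6.1.**

(a) Let $g$ be as in Theorem 6.1, quasi-concave at each fixed $\pi$, with a regular point. If $\alpha\beta\le d$, then $R_n(\beta,\alpha,0)\asymp A_n$.

(b) For MCC and FM, and all $\alpha\ge0$, $\beta>0$ and $d\ge1$,
$$R_n(\beta,\alpha,0)\asymp n^{-\frac{(1+\max\{\alpha,1\})\beta}{2\beta+d}}+n^{-1/2}.$$

(c) For MCC and FM, and $0<\gamma\le1$,
$$R_n(\beta,0,\gamma)\asymp\begin{cases}n^{-2\beta/(2\beta+d)},&\beta\le(1+\gamma)d/2,\\ n^{-(1+\gamma)/(2+\gamma)},&(1+\gamma)d/2\le\beta\le d/\gamma,\\ n^{-(1+\gamma)\beta/(2\beta+d)},&\beta\ge d/\gamma.\end{cases}$$

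In the first regime of (c), the main cost is ordering the examples by $\eta$. In the other two it is choosing the threshold. Observed labels attain the rate in the second regime, and imputed labels attain it in the third.

## 7. Conclusion

We have replaced the assumed threshold rate of Yan et al. by an explicit rate that holds for every smooth Karmic metric. For quasi-concave metrics, tuning the threshold does not affect the rate. Positive bend supplies a margin condition but makes tuning costly, and our lower bounds match that cost.

Three limitations remain. The guarantees are in probability at a chosen confidence level. An atom of $\eta(X)$ at $\delta^*$ is covered only with $\alpha=0$. We do not prove that $A_n$ is a lower bound when $\alpha\beta>d$, although Corollary 6.1(b) and (c) do not need this.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.1.** By the definition of $\delta^*$,
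$$\nabla g(z^*)\cdot(z(f)-z^*)=-\partial_tg(z^*)\,\ell(f).$$
Mixtures of $f^*$ and $f$ are classifiers, so optimality gives $\ell(f)\ge0$. For $f=\mathbf 1\{\eta>\delta^*\}$, the integrand of $\ell(f)$ is nonpositive and hence vanishes almost surely. This proves the threshold form. Taylor's formula gives (1). ∎

Under Assumption 2, $P|f-f^*|\le\ell(f)/s+C_0s^\alpha$ for all $s>0$. Taking $s=\ell(f)^{1/(1+\alpha)}$, or $s\downarrow0$ if $\ell(f)=0$, gives
$$|q(f)-q^*|\le P|f-f^*|\le(1+C_0)\,\ell(f)^{\alpha/(1+\alpha)}.\tag{2}$$
We also use $|\delta^*|\le M/c_B$ throughout.

**Proof of Proposition 3.1.**

(a) By (2), it suffices to prove $\ell(f)\le C\mathcal E(f)$. The slice of $\mathcal Z$ at $\pi$ is a parallelogram centered at $z(1/2)$. On it, the linear form $t-\delta^*q$ has oscillation $\pi|1-\delta^*|+(1-\pi)|\delta^*|\ge\pi_0$. The form is at least as large at $z^*$ as at the center, because $\ell(1/2)\ge0$. Hence some vertex $z^*+e$ satisfies
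$$\nabla g(z^*)\cdot e\le-c_B\pi_0/2,\qquad|e|^2\le2.$$

Put $\lambda=4\mathcal E(f)/(c_B\pi_0)$. If $\lambda>c_B\pi_0/(4M)$, the claim follows because $\ell$ is bounded. Otherwise $z'=z^*+\lambda e$ lies in the slice, and
$$g(z')\le g(z^*)-\lambda c_B\pi_0/2+M\lambda^2\le g(z(f)).$$
Quasi-concavity gives $\nabla g(z')\cdot(z(f)-z')\ge0$. Therefore
$$c_B\ell(f)\le\nabla g(z')\cdot(z(f)-z')-\nabla g(z^*)\cdot(z(f)-z^*)\le C\lambda.$$

(b) Let $D=|q(f)-q^*|$. Replacing $f$ by the threshold of $\eta$ with the same positive rate does not increase $\mathcal E$. Since $L$ is 1-Lipschitz, we then have $|z(f)-z^*|^2\le2D^2$. By (1) and (2),
$$\mathcal E(f)\ge cD^{1+1/\alpha}-MD^2.$$
As $\alpha>1$, this proves the claim for $D$ below some constant $D_0>0$. For $D_0\le D\le1$, use $\mathcal E(f)\ge(D_0/C_1)^{1+1/\gamma}$.

(c) By uniform continuity, choose $\rho\in(0,1]$ such that $e^T\nabla^2g(z)e\ge\kappa_0/2$ whenever $|z-z^*|\le2\rho$ and $e=(\bar\eta,1,0)$ with $|\bar\eta-\delta^*|\le\rho$. For $s\le\rho$, put
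$$I=\mathbf 1\{|\eta-\delta^*|\le s\},\qquad m_+=P[(1-f^*)I],\qquad m_-=P[f^*I].$$
Add a suitable multiple of $(1-f^*)I$ to $f^*$, or subtract a suitable multiple of $f^*I$. This gives a classifier at the point $z^*\pm v(\bar\eta,1,0)$, where $v=\min\{m_\pm,\rho\}$ and $|\bar\eta-\delta^*|\le s$. Optimality and Taylor's formula give
$$0\ge-Msv+\kappa_0v^2/4.$$
Thus $\rho m_\pm\le v\le4Ms/\kappa_0$, and $PI\le8Ms/(\kappa_0\rho)$. For $s>\rho$, use $PI\le1\le s/\rho$. ∎

## Appendix B. Proofs for Section 5

### B.1 Three Tools

**Moments of the estimator.** Let $\Delta_i=|\hat\eta_i-\eta|$, and let $\|\cdot\|_v$ denote the $L^v$ norm over the training sample. Assumption 4 gives $\|\Delta_i(x)\|_v\le C\sqrt{v/a_n}$ for $v\ge1$. For a fixed indicator $H$, Minkowski's and Markov's inequalities then give, with probability at least $1-e^{-v}$,
$$P[\Delta_2^2H]\le C\frac v{a_n}PH,\qquad\text{and hence}\qquad P[\Delta_2H]\le C\sqrt{\frac v{a_n}}\,PH.\tag{3}$$

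**Deviations along $\mathcal F$.** Condition on $S_1$ and $S_2$. For a fixed bounded $\phi$ and $v\ge1$, with probability at least $1-e^{-v}$,
$$\sup_{f\in\mathcal F}|(P_3-P)(\phi f)|\le C\left(\sqrt{\frac{vP\phi^2}n}+\frac{v\|\phi\|_\infty}n\right).\tag{4}$$
Indeed, the members of $\mathcal F$ select initial segments of a single ordering of $S_3$. Symmetrization and Doob's $L^2$ inequality bound the expected supremum by $4\sqrt{P\phi^2/n}$. By the inequality of Bousquet (2002), with probability at least $1-e^{-v}$ the supremum is at most twice its mean plus $\sqrt{2vP\phi^2/n}+Cv\|\phi\|_\infty/n$.

**Increments of $g$.** Let $z,z',\hat z,\hat z'\in\mathcal Z$ satisfy $|\hat z-z|\le\xi$ and $|\hat z'-z'|\le\xi$. Put $w=z-z'$ and $\hat w=\hat z-\hat z'$. Let $\hat\nabla$ be the average of $\nabla g$ on the segment from $\hat z'$ to $\hat z$. The average on the segment from $z'$ to $z$ is within $M\xi$ of $\hat\nabla$, so
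$$\big|[g(\hat z)-g(\hat z')]-[g(z)-g(z')]\big|\le|\hat\nabla\cdot(\hat w-w)|+M\xi|w|.\tag{5}$$

### B.2 Proof of Lemma 5.1

Put $m=|\eta-\delta^*|$ and $\Gamma=P[\Delta_1\mathbf 1\{m\le2\Delta_1\}]$. The classifiers $f_\circ$ and $f^*$ have the same positive rate, so
$$\ell(f_\circ)=t^*-t(f_\circ)=|z(f_\circ)-z^*|.$$
Since $f_\circ$ thresholds $\hat\eta_1$, we have $P[\hat\eta_1(f^*-f_\circ)]\le0$. Hence
$$\ell(f_\circ)\le P[\Delta_1|f^*-f_\circ|]\le\tfrac12\ell(f_\circ)+\Gamma.$$

Let $k=1+\alpha$. The moment bound and the inequality $\mathbf 1\{m\le2\Delta_1\}\le(2\Delta_1/m)^k$ give, for almost every $x$,
$$\|\Delta_1\mathbf 1\{m\le2\Delta_1\}\|_u\le C\varepsilon\min\{1,(\varepsilon/m)^k\}.$$
By Assumption 2,
$$P\min\{1,(\varepsilon/m)^k\}\le\int_0^1C_0(\varepsilon v^{-1/k})^\alpha\,dv=kC_0\varepsilon^\alpha.$$
Minkowski's inequality gives $\|\Gamma\|_u\le C\varepsilon^{1+\alpha}$. By Markov's inequality, with probability at least $1-e^{-u}$,
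$$\ell(f_\circ)\le2\Gamma\le C\varepsilon^{1+\alpha}.\tag{6}$$
This proves the lemma. ∎

### B.3 Proof of Lemma 5.2

Condition on a sample $S_1$ for which (6) holds. We treat the candidates separately, with $Z=Y$ for the first and $Z=\hat\eta_2(X)$ for the second. Put
$$\hat z(f)=(P_3[Zf],P_3f,P_3Z)\in\mathcal Z,\qquad\xi=\sup_{f\in\mathcal F}|\hat z(f)-z(f)|.$$
For the two candidates respectively, let
$$r_0=K(\varepsilon^{1+\alpha}+r_{\rm lab})\qquad\text{and}\qquad r_0=K(\varepsilon^{1+\alpha}+\varepsilon^{1+\gamma}+\sigma^2).$$
Take $K\ge1$ large enough that $\ell(f_\circ)\le r_0$ and $\mathcal E(f_\circ)\le r_0/4$. The constants $C$ below do not depend on $K$.

**Step 1: localization.** For $j\ge1$, define
$$r_j=2^jr_0,\qquad\mathcal F_j=\{f\in\mathcal F:\mathcal E(f)\le r_j\},\qquad D_j=\min\{1,2C_1r_j^\theta\}.$$
Let $H_j=\sup_{\mathcal F_j}f-\inf_{\mathcal F_j}f$. Since $\mathcal F$ is ordered lexicographically by its two real parameters, $H_j$ is an increasing limit of differences of members of $\mathcal F_j$. It is an indicator, it dominates $|f-f_\circ|$ for $f\in\mathcal F_j$, and $PH_j\le D_j$ by Assumption 3.

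For $f\in\mathcal F_j$ we have $|z(f)-z^*|\le\sqrt2D_j+\ell(f_\circ)$. So (1) gives $\ell(f)\le C(r_j+D_j^2)$, and therefore
$$P[|\eta-\delta^*|H_j]\le2\sup_{\mathcal F_j}\ell\le C(r_j+D_j^2).\tag{7}$$

Write $w=z(f)-z(f_\circ)$ and $\hat w=\hat z(f)-\hat z(f_\circ)$. Their third coordinates vanish, and $|w|\le\sqrt2D_j$. We will bound
$$E_j=\sup_{f\in\mathcal F_j}\big|[g(\hat z(f))-g(\hat z(f_\circ))]-[g(z(f))-g(z(f_\circ))]\big|.$$
At level $j$ we apply (3) and (4) a bounded number of times, with $v=ju$. The failure probabilities sum to at most $c_0e^{-u}$.

**Step 2: observed labels.** By (4), $\xi\le C\sigma$. Applying (4) with $\phi=H_j$ and $\phi=YH_j$ gives $|\hat w-w|\le Cj(\sigma\sqrt{D_j}+\sigma^2)$. Hence (5) yields
$$E_j\le Cj(\sigma r_j^{\theta/2}+\sigma^2).\tag{8}$$

**Step 3: imputed labels.** By (3) with $H=1$ and by (4), $\xi\le C\varepsilon$. Define
$$N=(\hat w_1-w_1)-\delta^*(\hat w_2-w_2),\qquad N'=\hat w_2-w_2.$$
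As in Step 2, $|N'|\le Cj(\sigma\sqrt{D_j}+\sigma^2)$. Moreover,
$$N=(P_3-P)[(Z-\delta^*)(f-f_\circ)]+P[(Z-\eta)(f-f_\circ)].$$
The indicator $H_j$ does not depend on $S_2$. By (3), the second term is at most $Cj\varepsilon D_j$ in absolute value. By (3) and (7),
$$P[(Z-\delta^*)^2H_j]\le Cj(\varepsilon^2D_j+r_j+D_j^2).$$
Apply (4) with $\phi=(Z-\delta^*)H_j$. Using $\sigma\le\varepsilon$ and $\sigma\varepsilon\sqrt{D_j}\le\sigma^2+\varepsilon D_j$, we obtain
$$|N|\le Cj(\varepsilon D_j+\sigma\sqrt{r_j}+\sigma^2).$$

In (5), write
$$\hat\nabla\cdot(\hat w-w)=\hat\nabla_1N+(\hat\nabla_2+\delta^*\hat\nabla_1)N'.$$
Since $\partial_qg+\delta^*\partial_tg$ vanishes at $z^*$,
$$|\hat\nabla_2+\delta^*\hat\nabla_1|\le C(\xi+D_j+\ell(f_\circ))\le C(\varepsilon+D_j).$$
Also $(\varepsilon+D_j)(\sigma\sqrt{D_j}+\sigma^2)\le C(\varepsilon D_j+\sigma^2)$. Substituting these bounds into (5) gives
$$E_j\le Cj(\varepsilon r_j^\theta+\sigma\sqrt{r_j}+\sigma^2).\tag{9}$$

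**Step 4: peeling.** Put $a=\min\{1/2,1/(1+\gamma)\}$. With the corresponding choice of $r_0$, both (8) and (9) give
$$E_j/r_j\le Cj(K2^j)^{-a}.$$
Choose $K$ so that this is at most $1/8$ for every $j\ge1$. If $f\in\mathcal F$ has $r_{j-1}<\mathcal E(f)\le r_j$, then
$$g(\hat z(f))-g(\hat z(f_\circ))\le\mathcal E(f_\circ)-\mathcal E(f)+E_j<\frac{r_j}8-\frac{r_j}2+\frac{r_j}8<0.$$
Thus every empirical maximizer has excess utility at most $r_0$. ∎

### B.4 Proof of Lemma 5.3

Condition on $S_1,S_2,S_3$. Put $h=\hat f_{\rm lab}-\hat f_{\rm imp}$ and $D=P|h|$. The candidates are nested, so $h$ has constant sign and $D=|Ph|$.

By Bernstein's and Hoeffding's inequalities, with probability at least $1-c_0e^{-u}$,
$$\max\{|(P_4-P)h|,\,|(P_4-P)(Yh)|\}\le\sigma\sqrt{2D}+\sigma^2/3,$$
and, for both candidates $f$,
$$|z_4(f)-z(f)|\le\sqrt{3/2}\,\sigma.\tag{10}$$
The first display implies $\sqrt D\le\sqrt{\hat D}+2\sigma$ and $\sqrt{\hat D}\le\sqrt D+\sigma$. By (5), the test statistic differs from $\mathcal E(\hat f_{\rm imp})-\mathcal E(\hat f_{\rm lab})$ by at most
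$$M(4\sigma\sqrt D+\sigma^2)\le\Lambda\le C(\sigma\sqrt D+\sigma^2).$$

If the algorithm outputs $\hat f_{\rm lab}$, then $\mathcal E(\hat f_{\rm lab})<\mathcal E(\hat f_{\rm imp})$, and the claim holds.

Otherwise put $e=\mathcal E(\hat f_{\rm imp})$, so that $e-\mathcal E(\hat f_{\rm lab})\le2\Lambda$. We may assume $e>2\mathcal E(\hat f_{\rm lab})$. Assumption 3 then gives $D\le2C_1e^\theta$. Hence $e\le C(\sigma e^{\theta/2}+\sigma^2)$, which implies $e\le Cr_{\rm lab}$. ∎

### B.5 Proof of Theorem 5.1

Lemmas 5.2 and 5.3 give the bound for $\hat f$. If $\alpha\le1$, then $\sigma^2\le\varepsilon^{1+\alpha}$. If $\gamma\le1$, then $\sigma^2\le\min\{\varepsilon^{1+\gamma},r_{\rm lab}\}$. In either case the last term is redundant.

Now let $\alpha,\gamma>1$. Since $\mathcal E$ is bounded, we may assume that $\varepsilon$ is below a small constant. The bound just proved gives $\mathcal E(\hat f)\le C\varepsilon^2$, so $|q(\hat f)-q^*|\le C\varepsilon$. As $\hat f$ and $f_\circ$ are nested, (6) and (10) give $|z_4(\hat f)-z^*|\le C\varepsilon$. The function $T$ is Lipschitz near $z^*$, so $|\hat\delta-\delta^*|\le C\varepsilon$.

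Wherever $\tilde f\ne f^*$, we have $m\le\Delta_1+C\varepsilon$. So either $m\le2\Delta_1$ or $m\le2C\varepsilon$ there. By (6) and Assumption 2,
$$\ell(\tilde f)\le2\Gamma+C\varepsilon^{1+\alpha}\le C\varepsilon^{1+\alpha}.$$
Finally, (1) and (2) give
$$\mathcal E(\tilde f)\le C\big[\ell(\tilde f)+\ell(\tilde f)^{2\alpha/(1+\alpha)}\big]\le C\varepsilon^{1+\alpha}.$$
This completes the proof. ∎

**Remark B.1.** Suppose $g$ is only $M$-Lipschitz, and some Bayes classifier thresholds $\eta$ at a level $\delta^*$ that satisfies Assumption 2. The proof of (6) is unchanged. Comparing $\hat f_{\rm lab}$ with $f_\circ$ gives $\mathcal E(\hat f_{\rm lab})\le M(\ell(f_\circ)+2\xi)\le C(\varepsilon^{1+\alpha}+\sigma)$ with probability at least $1-c_0e^{-u}$.

## Appendix C. Proofs for Section 6

Theorem 6.1(i) follows from Theorem 5.1 with constant $u$ and $a_n=n^{2\beta/(2\beta+d)}$. We turn to the lower bounds. Constants in this appendix may depend on $g$, the regular point, $\alpha$, $\beta$, $\gamma$ and $d$, but not on $n$.

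### C.1 Building a Distribution around a Regular Point

Fix a regular point $z^0$, and omit the coordinate $\pi^0$. Let $t=\psi(q)$ be the level curve through $z^0$. It is $C^2$ near $q^0$. Put $\delta^0=\psi'(q^0)$.

A *profile* is a nonincreasing function $Q$ on an interval $J=[q_1,q_2]\ni q^0$, with $|J|\le h_0$ and $|Q-\delta^0|\le h_0$. Define its *gap* $G$ on $J$ by
$$G'=\psi'-Q,\qquad\min_JG=0.$$
Put $L=\psi-G$ on $J$. Extend $L$ affinely on each side so that $L(0)=0$ and $L(1)=\pi^0$. Call the left and right slopes $s_+$ and $s_-$.

A distribution *realizes* $Q$ if its support has three parts:

- a core of mass $|J|$, on which $\eta$ has the law of $Q$ under Lebesgue measure on $J$;
- a block of mass $q_1$, on which $\eta=s_+$;
- a block of mass $1-q_2$, on which $\eta=s_-$.

**Lemma C.1.** For small enough $h_0$, there are constants $c,C>0$ such that every realization of every profile has the following properties.

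(a) $PY=\pi^0$, $\;\eta\in[c,1-c]$ on the support, and $|s_\pm-\psi'(q)|\ge c$ for $q\in J$.

(b) The Bayes points are the points $(\psi(q),q)$ with $G(q)=0$. At such a point, $\delta^*=\psi'(q)$ and $\partial_tg\ge c$.

(c) If $f$ has coordinates $(t,q)$, and $\bar q$ is the point of $J$ nearest to $q$, then
$$\mathcal E(f)\ge c\,[G(\bar q)+|q-\bar q|+L(q)-t].\tag{11}$$

(d) For two profiles $Q,\tilde Q$ on the same interval, the slopes $s_\pm$ differ by at most $C\int_J|Q-\tilde Q|$.

*Proof.* Put $\eta_+=t^0/q^0$, $\;\eta_-=(\pi^0-t^0)/(1-q^0)$, and $\mu=\frac13\min_\pm|\eta_\pm-\delta^0|$. Choose $\rho\in(0,1)$ such that $|\psi'-\delta^0|\le\mu$ on $I=[q^0-\rho,q^0+\rho]$. Take $\rho$ small enough that the strip $\{q\in I,\ |t-\psi(q)|\le\rho\}$ lies in $\mathcal Z$ and has $\partial_tg\ge c$.

On $J$, the function $L$ has slope $Q$ and touches $\psi$. So as $h_0\to0$, uniformly over profiles, $s_\pm\to\eta_\pm$ and $L$ converges uniformly to the two-segment polygon in Definition 6.1. For small $h_0$ we have $J\subset I$, $\;s_-<Q<s_+$ and $|s_\pm-\eta_\pm|\le\mu$. Hence $L'$ is the decreasing rearrangement of $\eta$, and $L$ is the curve defined in Section 3. This proves (a) and shows that $t\le L(q)$.

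For $q\in I$, the slope bounds give $\psi(q)-L(q)\ge G(\bar q)+\mu|q-\bar q|$. Monotonicity in $t$ gives
$$g(z^0)-g(t,q)\ge c\min\{\psi(q)-t,\rho\}\ge c\rho\,(\psi(q)-t).$$
For $q\notin I$ and small $h_0$, regularity and uniform continuity give $g(t,q)\le g(L(q),q)\le g(z^0)-c$. The value $g(z^0)$ is attained at each zero of $G$. This proves (b) and (c).

For (d), the normalization of the gaps gives $\|G-\tilde G\|_\infty\le2\int_J|Q-\tilde Q|$. ∎

In the constructions below, the two blocks are unit cubes with constant density. The blocks and the one or two parts of the core are translated to lie a fixed distance apart. Our formulas for $\eta$ have bounded Hölder norm, and values in $[0,1]$, on fixed neighborhoods of these sets. Smooth cutoffs interpolating to $1/2$ therefore extend $\eta$ to a fixed Hölder ball on $\mathbb R^d$.

The distributions we compare always share their marginal. By Lemma C.1(a), the Kullback–Leibler divergence between two of their sample laws is at most $CnP(\eta-\tilde\eta)^2$. When this is a small enough constant, Pinsker's inequality bounds the total variation distance by $1/2$. For such a pair $\mathbb P_+,\mathbb P_-$, the output $\hat f$ of any learning rule satisfies
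$$\max\{\mathbb P_+(q(\hat f)\le q^0),\ \mathbb P_-(q(\hat f)>q^0)\}\ge1/4.\tag{12}$$

For $x\in\mathbb R^d$, we write $y=x_1+\dots+x_d$.

### C.2 Proof of Theorem 6.1(ii)

**Construction.** Put
$$b=n^{-1/(2\beta+d)},\qquad\tau=h_0b^\beta,\qquad k=2\lceil b^{\alpha\beta/d-1}\rceil,\qquad R=kb.$$
Since $\alpha\beta\le d$, we have $2b^{\alpha\beta/d}\le R\le4b^{\alpha\beta/d}$.

Divide $[0,R]^d$ into $k^d$ cells of side $b$, and group the cells in pairs. The core contains the concentric subcube of side $b/2$ in each cell. Given signs $\omega_i$, set $\eta=\delta^0+\omega_i\tau$ on the first subcube of pair $i$, and $\eta=\delta^0-\omega_i\tau$ on the second. Smooth bumps supported in the cells achieve this with bounded $\beta$-Hölder norm.

If $\alpha>0$, add to the core the region $\{x\ge0:2dR\le y\le1\}$, and add to $\eta$ the function
$$h_0(y-dR)_+^{d/\alpha}.$$
This function vanishes on $[0,R]^d$. It has bounded $\beta$-Hölder norm on bounded sets, because $d/\alpha\ge\beta$. On the added region it is at least $h_0(y/2)^{d/\alpha}\ge\tau$.

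Give the core a small constant density $\lambda$.

**Strong density.** A ball of radius $r\le8dR$ centered in a subcube has a fixed fraction of its volume in the subcubes. This suffices when $\alpha=0$, since then $R\ge2$. When $\alpha>0$ and $8dR\le r\le1$, the ball contains $\{x\ge0:r/4\le y\le r/2\}$, which lies in the core. The added region is convex and bounded, and contains a fixed ball for large $n$. So the volume condition also holds at its points.

**Margin and growth.** The core mass of $\{|\eta-\delta^0|\le s\}$ is zero for $s<\tau$. For every $s>0$, it is at most
$$\lambda(4^d+2^d)(s/h_0)^\alpha.\tag{13}$$
Let $Q$ be the decreasing rearrangement of $\eta$ on the core, with $J$ placed so that $Q$ crosses $\delta^0$ at $q^0$. For small $\lambda$ this is a profile. It does not depend on $\omega$, so neither do the blocks. We have
$$G'=(\psi'-\delta^0)+(\delta^0-Q).$$
If $\psi$ is locally convex, the two terms have the same sign on $J$ for small $\lambda$. If $\alpha\ge1$, then (13) gives $|q-q^0|\le C\lambda|Q(q)-\delta^0|$. So for small $\lambda$ the first term is at most half the second in absolute value.

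In both cases $G$ vanishes only at $q^0$, and
$$G(q)\ge\tfrac12\int_{q^0}^q(\delta^0-Q)\qquad(q\in J).$$
Thus $z^*=z^0$ and $\delta^*=\delta^0$. Assumption 2 follows from (13) and Lemma C.1(a). Since
$$\ell(f)=L(q)-t+\int_{q^0}^q(\delta^0-L'),$$
inequality (11) gives $\mathcal E(f)\ge c\,\ell(f)$. By (2), Assumption 3 holds with exponent $\alpha$, and hence with every $\gamma\le\alpha$.

**Testing.** Changing one sign gives divergence at most $Cn\lambda b^d\tau^2\le C\lambda$. Take $\lambda$ small enough that the total variation distance is at most $1/2$.

Let $F\in[0,1]$ be the average of $|\hat f-f^*|$ over the subcubes. Draw $\omega$ uniformly and compare the two values of each sign, as in Assouad's lemma. This gives $\mathbb EF\ge1/4$. Hence $\Pr(F\ge1/8)\ge1/7$ for some $\omega$. On that event,
$$\mathcal E(\hat f)\ge c\tau\lambda(R/2)^dF\ge c'b^{(1+\alpha)\beta}=c'A_n.$$
This proves (ii). ∎

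### C.3 Proof of Theorem 6.1(iii)

Put $\nu=-\psi''(q^0)/3>0$. Fix a small $h\le1$ such that $-4\nu\le\psi''\le-2\nu$ on $J=[q^0-h,q^0+h]$.

**The case $\gamma=0$: two peaks of nearly equal height.** Let $\bar s$ be the average of $\psi'$ on $J$, and let $\tau=\lambda/\sqrt n$ for a small constant $\lambda$. Realize the constant profiles $Q_\pm=\bar s\pm\tau$, using as the core a unit cube with constant density.

The gaps are strictly concave, and
$$G_\pm(q^0+h)-G_\pm(q^0-h)=\mp2h\tau.$$
So $G_\pm$ vanishes only at $q^0\pm h$, and is at least $h\tau$ on the opposite half of $J$.

The Bayes thresholds $\psi'(q^0\pm h)$ are at distance at least $2\nu h$ from $\bar s$. Together with Lemma C.1(a), this shows that $\eta$ is bounded away from $\delta^*$ for large $n$. So Assumption 2 holds for every $\alpha$.

By Lemma C.1(d), the divergence is at most $Cn\tau^2=C\lambda^2$. By (11) and (12), under one of the two distributions the excess utility is at least $ch\tau\asymp n^{-1/2}$ with probability at least $1/4$.

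**The case $0<\gamma\le\alpha\le1$: one flat peak.** Use the coordinate $v=q-q^0$. Put $p=1/\gamma\ge1$ and $[v]^p=\operatorname{sgn}(v)|v|^p$. Define
$$Q_0(v)=\psi'(q^0+v)-\gamma\nu[v]^p.$$
Then $Q_0(0)=\delta^0$ and $-5\nu\le Q_0'\le-2\nu$.

*Construction.* The core consists of two copies of the simplex $\{x\ge0:y\le1\}$. On them set
$$\eta_0=\delta^0+(Q_0(-h)-\delta^0)\,y^d\qquad\text{and}\qquad\eta_0=\delta^0+(Q_0(h)-\delta^0)\,y^d.$$
Both are polynomials. Under the uniform law on a simplex, $y^d$ is uniform on $[0,1]$. Since $Q_0$ is bi-Lipschitz, there is a density on the core, bounded above and away from zero, under which $\eta_0$ has the law of $Q_0$. The strong density condition holds.

Label each core point by $v=Q_0^{-1}(\eta_0)$. Then $y^d$ is a Lipschitz function of $v$, and $y^d\asymp|v|$. For a small constant $\lambda$, put
$$s=\max\{\beta,d/\gamma\},\qquad b=n^{-1/(2s+d)},\qquad\tau=\lambda b^s.$$
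Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. On the core define
$$\eta_\pm=\eta_0\pm\tau\varphi(y/b).$$
Since $s\ge\beta$, these functions have bounded $\beta$-Hölder norm.

Write $\varphi(y/b)=\Phi(v)$. Then $\Phi=1$ for $|v|\le c_3b^d$, $\;\Phi=0$ for $|v|\ge C_3b^d$, and $|\Phi'|\le Cb^{-d}$, with constants independent of $\lambda$. We have $\tau\le\lambda b^{dp}$, and $\Phi'$ vanishes for $|v|<c_3b^d$. So for small $\lambda$,
$$\tau|\Phi'(v)|\le\tfrac\nu2|v|^{p-1}.\tag{14}$$

*Margin.* By (14), the functions $Q_\pm=Q_0\pm\tau\Phi$ have derivative at most $-\nu$. For small $h$ and large $n$ they are profiles, and we add the corresponding blocks. On the core, the law of $\eta_\pm$ has density at most $1/\nu$. Together with Lemma C.1(a), this gives Assumption 2 for every $\alpha\le1$.

*Growth.* The gaps satisfy
$$G_\pm'=\gamma\nu[v]^p\mp\tau\Phi,\qquad G_\pm''\ge\tfrac\nu2|v|^{p-1}.$$
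Put $v_n=(\tau/(\gamma\nu))^\gamma$. For small $\lambda$ we have $v_n\le c_3b^d$, so $G_\pm$ is minimized at $\pm v_n$. Integrate twice, using $[v]^p-[v']^p\ge2^{1-p}(v-v')^p$ for $v\ge v'$. This gives $G_\pm(v)\ge c|v\mp v_n|^{1+p}$. By (11), every classifier satisfies
$$\mathcal E_\pm(f)\ge c\,|q(f)-q^0\mp v_n|^{1+1/\gamma}.\tag{15}$$
In particular, Assumption 3 holds.

*Testing.* The core contributes at most $Cn\tau^2b^d$ to the divergence. By Lemma C.1(d), the blocks contribute at most $Cn(\tau b^d)^2$. The total is at most $C\lambda^2$. By (12) and (15), under one of the two distributions, with probability at least $1/4$,
$$\mathcal E(\hat f)\ge cv_n^{1+1/\gamma}\asymp\tau^{1+\gamma}\asymp n^{-(1+\gamma)s/(2s+d)}=B_n.$$
This proves (iii). ∎

### C.4 Proof of Corollary 6.1

For (a), Proposition 3.1(a) lets us take $\gamma=\alpha$ in the upper bound, and then $B_n\le A_n$. The level curves are convex, so Theorem 6.1(ii) gives the lower bound.

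For MCC and FM, the possible Bayes points under Remark 2.1 lie in a compact set on which the bend is positive. By Proposition 3.1(c), we may replace $\alpha$ by $\max\{\alpha,1\}$ in (b), and by $1$ in (c). The point $(2/5,1/2,1/2)$ is regular and has positive bend. With this value of $\alpha$, Theorem 6.1 gives $R_n\asymp A_n+B_n$ whenever $\alpha\beta\le d$.

If $\alpha\beta>d$, then $A_n\le B_n$, so part (iii) alone gives the lower bound. Indeed, $\gamma\le\alpha$ gives $A_n\le n^{-(1+\gamma)/(2+d/\beta)}$, and $d/\beta<\alpha$ gives
$$A_n\le n^{-(1+\alpha)/(2+\alpha)}\le n^{-(1+\gamma)/(2+\gamma)}.$$
Setting $\gamma=0$ proves (b). Comparing the exponents at $\alpha=1$ gives the three cases of (c). ∎

## References

- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.
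- Chzhen, E. (2019). Optimal rates for F-score binary classification. arXiv:1905.04039.
- Clémençon, S. and Vayatis, N. (2007). Ranking the best instances. *JMLR* 8.
- Della Vecchia, A. (2026). Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340.
- Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18.
- Kotłowski, W., Wydmuch, M. and Dembczyński, K. (2026). Online maximization of non-decomposable test and population utilities. arXiv:2612.26310.
- Koyejo, O., Natarajan, N., Ravikumar, P. and Dhillon, I. (2014). Consistent binary classification with generalized performance metrics. *NeurIPS*.
- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.
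- Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics* 34.
- Narasimhan, H., Ramaswamy, H. G., Tavker, S. K., Khurana, D., Netrapalli, P. and Agarwal, S. (2024). Consistent multiclass algorithms for complex metrics and constraints. *JMLR*; arXiv:2210.09695.
- Singh, S. and Khim, J. (2022). Optimal binary classification beyond accuracy. *NeurIPS*; arXiv:2107.01777.
- Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics* 32.
- van Hasselt, H. (2010). Double Q-learning. *NeurIPS*.
- Yan, B., Koyejo, O., Zhong, K. and Ravikumar, P. (2018). Binary classification with Karmic, threshold-quasi-concave metrics. *ICML*; arXiv:1806.00640.
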